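# A Sharp Threshold for Tractable Conjugate Inference in Ising Models, under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A conjugate generalized posterior replaces the data by a short list of statistics from which inference requires no normalization constant. For continuous data, score matching supplies such a list. Its recent discrete counterpart, log-ratio matching, instead keeps an estimate of the whole probability mass function. We ask whether this can be avoided for Ising models with $d$ spins and $\ell_1$ width at most $\gamma$, given a number $n\ge d$ of observations that is polynomial in $d$. For $\gamma\le 1$, a list of $O(d^2)$ statistics gives mean squared error $O(d^9/n)$ in polynomial time. For every $\gamma>1$, assuming indistinguishability obfuscation and one-way permutations, we prove that no comparable reduction exists. Every polynomial-time method that reads the data once, keeps $K$ numbers of $\log_2 n$ bits, and is unaffected by the order of the data has worst-case mean squared error $\Omega(1/K)$, whatever statistics it keeps. For $K\le n$, this matches the error of keeping a random subsample, up to a factor $O(d^9)$. The barrier disappears when the spins are continuous. We also prove an unconditional version for models whose base measure can only be evaluated pointwise.

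## 1 Introduction

A Bayesian problem is *doubly intractable* when the likelihood, as well as the posterior, has a normalization constant that cannot be computed. Many such models are exponential families, including the Ising and Potts models. They have low-dimensional sufficient statistics and, formally, conjugate priors (Diaconis and Ylvisaker, 1979). This conjugacy is of little use, since the posterior still contains the unknown constant.

Generalized Bayesian inference (Bissiri et al., 2016) offers a way out for continuous data. Losses based on Stein discrepancies or score matching are free of the constant and quadratic in the natural parameter, so they lead to Gaussian posteriors (Matsubara et al., 2022; Altamirano et al., 2023). With score matching, the data enter only through a fixed number of running sums.

Discrete data have proved harder. The posterior of Matsubara et al. (2024) avoids the constant but requires MCMC. Laplante et al. (2025) recovered a Gaussian posterior through *log-ratio matching* (LRM), at the price of a plug-in estimate of the probability mass function (PMF). Unless a sparse Markov structure is known, this estimate holds a count for every observed configuration, which in high dimension amounts to keeping the data. They propose direct estimation of the log-ratios as a possible remedy. This raises a basic question: can *any* loss, matching set or ratio estimator give discrete models a small summary from which accurate inference is tractable?

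This paper answers the question for the Ising model with polynomially many observations. Let $\gamma$ bound the total strength of the field and couplings at each spin. For $\gamma\le1$ the answer is yes. For every $\gamma>1$ it is no in the worst case over parameters, assuming indistinguishability obfuscation and one-way permutations. A polynomial-time conjugate method with $K$ statistics then has mean squared error at least $c/K$. To reach the parametric rate, it must store as much as the whole data set, up to a fixed power of $d$.

The barrier arises from four requirements together: width above one, discrete spins, polynomial time, and indifference to the order of the data. The table shows that removing any one of them removes it. A *word* is $\log_2 n$ bits.

| Setting | Words kept | Worst-case mean squared error |
|---|---|---|
| All four requirements, under the assumptions above | $K\le n$ | between $c/K$ and $Cd^9/K$ |
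| Width $\gamma\le1$ | $O(d^2)$ | $O(d^9/n)$ |
| Spins in $[-1,1]$ | $O(d^3)$ | $O(d^9/n)$ |
| Unlimited computation | $O(d^2)$ | $O(d^9/n)$ |
| Accuracy needed only in the sampling order | $O(d^2)$ | $O(d^9/n)$ |

Our main contribution is the lower bound in the first row (Theorem 4.2). The upper bounds follow from standard arguments. We also prove a lower bound with no unproven assumption, for methods that access the base measure only by evaluating it (Theorem 4.4).

## 2 Background

This section recalls how conjugacy reduces the data, and then reviews the known limits on such reductions.

### 2.1 Conjugacy as Data Reduction

The Ising model on $\{\pm1\}^d$ is
$$
p_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad 
\Theta_\gamma:=\Big\{\theta:\max_i\Big(|\theta_i|+\sum_{j\ne i}|\theta_{ij}|\Big)\le\gamma\Big\},
$$
where $\theta_{ji}=\theta_{ij}$. We call $\gamma$ the *width* and write $T(x)$ for the sufficient statistic. The *continuous-spin* model has the same unnormalized density on $[-1,1]^d$.

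Given i.i.d. observations $X_1,\dots,X_n$, a generalized posterior is proportional to $\pi(\theta)\exp\{-\sum_i\mathcal L(\theta,X_i)\}$ for a prior $\pi$ and a loss $\mathcal L$. If $\mathcal L(\theta,x)=\sum_{k\le K}a_k(\theta)S_k(x)$, the posterior stays in a $K$-dimensional conjugate family indexed by the sums $\sum_iS_k(X_i)$. The LRM loss is not additive, but it too depends on the data only through sums, namely the cell counts. In both cases the summary is built in one pass, and the result does not depend on the order of the observations. These are the only features of conjugacy that we use.

### 2.2 Known Limits for Discrete Intractable Models

Montanari (2015) and Bresler et al. (2014) proved that recovering parameters from the *sufficient* statistics can be NP-hard. This leaves open that other statistics do better, as they do for continuous data. Jayakumar et al. (2026) showed that moments of order $O(\gamma+\log(1/\varepsilon))$ give accuracy $\varepsilon$ for Ising models, and asked for lower bounds. Their summary, like the polynomial approximations of Huggins et al. (2017), grows with the required accuracy.

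Lower bounds for arbitrary summaries are known for approximating the logistic loss on worst-case data (Munteanu et al., 2018; Dexter et al., 2024). These bounds are information-theoretic, so they cannot hold for a model in which $T$ is sufficient. Risteski and Vuong (2026) obtained a cryptographic phase transition for Ising models, for the different task of learning to generate new samples.

In our problem, estimation is easy given either enough memory or enough time, so a proof has to constrain both. We know of no earlier lower bound for arbitrary summaries in this setting.

## 3 Methodology

This section defines a class of procedures containing the conjugate posteriors of Section 2.1, and records what the class can achieve. Throughout, $n\ge d$ in statements about the Ising model.

### 3.1 Conjugate Procedures and Their Risk

**Definition 3.1 ($K$-Word Procedure).** For a positive integer $K$, a *$K$-word procedure* reads $n$ observations once. It maintains a state $h_j=U_j(h_{j-1},X_j)$ in a set of at most $n^K$ values, and outputs $\hat\theta(h_n)$. The initial state and all maps may depend on a random seed independent of the data. The procedure is *tractable* if these maps are computed by Boolean circuits of size polynomial in $n$.

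Only the state passed between observations is charged. The output may be a point estimate or a posterior draw, and may be computed by MCMC or by simulating from the model.

**Definition 3.2 (Order-Free Risk).** Writing $X_\sigma$ for the sample presented in the order $\sigma$, let
$$
R(\hat\theta,\theta):=\mathbb E_{X\sim p_\theta^{\otimes n}}\ \max_\sigma\ \mathbb E_{\rm seed}\big\|\hat\theta(X_\sigma)-\theta\big\|_2^2 .
$$

For a conjugate posterior the maximum has no effect, and $R$ is the usual mean squared error. Including it lets us also cover approximate schemes, such as sequential Gaussian approximations or streaming coresets, whenever they are meant to be accurate in every order.

### 3.2 When Data Reduction Is Possible

**Proposition 3.3 (Upper Bounds).** *There is a constant $C=C(\gamma)$ such that the following hold uniformly over $\theta\in\Theta_\gamma$.*

1. *An $O(d^2)$-word procedure has $R\le Cd^9/n$. If $\gamma\le1$, it can be made tractable.*
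2. *For continuous spins, a tractable $O(d^3)$-word procedure based on a quadratic loss has $R\le Cd^9/n$.*
3. *A tractable $O(d^2)$-word procedure has mean squared error at most $Cd^9/n$ when the data arrive in their sampling order.*
4. *For every $K\le n$, random subsampling gives a tractable $K$-word procedure with $R\le Cd^9/K$.*

The proof is in Appendix A.5. We have not optimized the power of $d$.

## 4 Theoretical Assessment

We now show that Part 4 of Proposition 3.3 is nearly optimal as soon as $\gamma>1$.

### 4.1 Ising Models Above the Threshold

Some computational assumption is needed, because Part 1 holds at every width when time is unlimited. An *indistinguishability obfuscator* is a randomized polynomial-time map that turns a circuit into another computing the same function. Its outputs on two equivalent circuits of equal size must be computationally indistinguishable. Jain et al. (2021) construct one from well-studied hardness assumptions.

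**Assumption 4.1 (Cryptography).** One-way permutations and indistinguishability obfuscation exist, secure against circuits of polynomial size.

**Theorem 4.2 (No Tractable Data Reduction).** *Suppose Assumption 4.1 holds, and fix $\gamma>1$ and $r\ge1$. There is $c>0$ such that every sequence of tractable $K$-word procedures with $d\le n\le d^r$ satisfies, for all large $d$,*
$$
\sup_{\theta\in\Theta_\gamma}R(\hat\theta,\theta)\ \ge\ \frac cK .
$$
*The bound holds for the error in $\theta_1$ alone, and even if all parameters not involving spin $1$ are given to the procedure in advance.*

In particular, fix constants $a$ and $a'$, and take $n=d^r$ with $r>a+a'$. Then no tractable procedure with $d^a$ words has worst-case risk $O(d^{a'}/n)$. This rules out moments of any fixed order, and any other family of statistics of a fixed polynomial size.

The proof shows that the error is at least a constant times $K^{-1/2}$ with probability at least $1/4$. Applying it to a posterior draw gives the following.

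**Corollary 4.3 (Posterior Contraction).** *Suppose Assumption 4.1 holds, $\gamma>1$ and $d\le n\le d^r$. Let $\Pi_n$ be a generalized posterior that depends on the data only through $K$ sums $\sum_iS_k(X_i)$. Suppose the $S_k$ are polynomial-time computable integers of $O(\log n)$ bits, and that $\Pi_n$ can be sampled from the sums in polynomial time. Then there is $c>0$ such that, for all large $d$, some $\theta\in\Theta_\gamma$ satisfies*
$$
\mathbb E_\theta\,\Pi_n\big(\{\vartheta:|\vartheta_1-\theta_1|\ge cK^{-1/2}\}\big)\ \ge\ \tfrac14 .
$$

The prior, loss, learning rate and matching set are otherwise arbitrary. In this regime, a direct ratio estimator can therefore replace the PMF table of LRM at the parametric rate only by keeping a comparably large summary, revisiting the data, or relying on their order.

### 4.2 An Unconditional Bound for Black-Box Models

General-purpose methods use a model only by evaluating its unnormalized PMF. Against such methods no cryptography is needed. Consider
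$$
p_\theta(y,z,u)\ \propto\ \nu(z,u)\exp\Big\{y\Big(\theta_0+\sum_{j\le p}\theta_jz_j\Big)\Big\},\qquad\|\theta\|_1\le1,\tag{1}
$$
with $y\in\{\pm1\}$, $z\in\{\pm1\}^p$ and $u\in\{0,1\}^{2\ell}$. The base measure $\nu$ takes values in $\{0,1\}$ and can be evaluated at any point. We call it *regular* if the counts $\sum_u\nu(z,u)$ are positive and within a factor $4$ of each other.

**Theorem 4.4 (Black-Box Models).** *Let $n$ be large, let $\ell\ge\max(p,5\log_2n)$, and let $m$ be odd with $(p/4m)^m\ge n^{32}$. Consider a $K$-word procedure with unlimited computation that evaluates $\nu$ at most $2^{\ell/2}$ times. There are a regular $\nu$ and a parameter $\theta$ in (1) such that*
$$
R(\hat\theta,\theta)\ \ge\ 2^{-18}(9m)^{-2m}/K .
$$

If $p\ge n^\eta$ for a fixed $\eta>0$, then $m$ can be constant and the bound is $c_\eta/K$. If only $\log p/\log\log n\to\infty$, we take the least odd $m\ge64\log n/\log p$ and obtain $n^{-o(1)}/K$. The barrier thus persists when there are far fewer parameters than any power of $n$.

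### 4.3 Ingredients of the Proofs

We attach one spin $y$ to an unknown small set $A$ of other spins. A change in the field of $y$ is then offset by a slight change in the joint law of its neighbors. The net change is a high-order signal that can be recognized only once $A$ is known. All of this signal can be placed early in the data stream, before the observations that reveal $A$. Finally, obfuscation prevents the procedure from working out the law of the neighbors from the model.

The first lemma says that a procedure with a small state misses the early signal. Let $A$ be uniform on a finite set. For functions of $A$, write $\langle g,g'\rangle=\mathbb E_A[g(A)g'(A)]$, with norm $\|\cdot\|$.

**Lemma 4.5 (Early Signals Are Lost).** *Let $n\ge32$ and $V\le1/(32\sqrt K)$. Let $q_*$ be a PMF on a finite set, and let $f_A\ge1$ and $|v_A|\le V$ be functions on that set. Suppose that $v(x):=(v_A(x))_A$ satisfies*
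$$
\mathbb E_{q_*}\langle g,v(X)\rangle^2\le n^{-16}V^2\|g\|^2\quad\text{for all }g.\tag{2}
$$
*Draw $A$ and an independent uniform bit $b$, and then $n$ observations from the PMF proportional to $(f_A+bv_A)q_*$. Independently mark each observation as early with probability $(1+bv_A)/(f_A+bv_A)$. Present the early ones first, keeping the sampling order within each group. Then any guess of $b$ from the final state of a $K$-word procedure is wrong with probability at least $5/16$.*

The proof uses the truncation idea of Raz (2017). The dependence $K\gtrsim V^{-2}$ is the one that Garg et al. (2021) conjectured for learning noisy parities, and that two recent preprints prove for that problem (arXiv:2612.49123; arXiv:2612.50783). We need a testing version for general signals, so we give a short direct proof.

The second lemma constructs the signal. Let $m=2k+1$, and let
$$
\operatorname{Maj}(u):=\sum_{\xi\in\{\pm1\}^m}\operatorname{sign}\Big(\sum_j\xi_j\Big)\prod_j\frac{1+\xi_ju_j}2,\qquad u\in\mathbb R^m,
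$$
be the multilinear extension of the majority function.

**Lemma 4.6 (Offsetting a Field).** *Let $4m\le p$, $0<\tau<1$ and $0<t\le1/2$. Under a PMF $q_\circ$, let $(w_j,z_j)_{j\le p}$ be pairs of uniform signs with $\mathbb E w_jz_j=\rho>0$. Suppose any $2m$ of the pairs are independent, and let $y$ be a uniform sign independent of all of them. For $A$ ranging over the $m$-subsets of $\{1,\dots,p\}$, put*
$$
e_A=\prod_{j\in A}(1+\tau yz_j),\qquad W_A=\operatorname{Maj}\Big(\frac{w_A}{\tau\rho}\Big),\qquad f_A=\frac{e_A}{(1-\tau)^m},\qquad v_A=\frac{t\,(y-W_A)}{1-ty}f_A ,
$$
*and let $V=4t(\tau\rho)^{-m}\big(\frac{1+\tau}{1-\tau}\big)^m$. Then $f_A\ge1$, $|tW_A|\le V/4$ and $|v_A|\le V$. Moreover,*
$$
(1-btW_A)(1+bty)\,e_A\ \propto\ f_A+bv_A\quad\text{for }b\in\{0,1\},\tag{3}
$$
$$
\mathbb E_{q_\circ}\langle g,v(X)\rangle^2\le(4m/p)^{m/2}V^2\|g\|^2\quad\text{for all }g.\tag{4}
$$

Matching low-order moments is a familiar route to lower bounds, used for non-interactive learning by Dagan and Feldman (2020). What matters in (3) is that the conditional law of $y$ has exactly the Ising form under both hypotheses.

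The embedding into an Ising model also draws on earlier ideas. Circuits were encoded in Markov random fields by Bogdanov et al. (2008), and cryptographic circuits in Ising models by Risteski and Vuong (2026). Curie–Weiss blocks serve as logical spins in Galanis et al. (2024). Our hiding argument uses the punctured programs of Sahai and Waters (2014), applied one input at a time in the spirit of Boyle et al. (2014).

## 5 Conclusion

The large summary kept by log-ratio matching reflects a limit shared by every conjugate method. Under Assumption 4.1 and with polynomially many observations, tractable order-free inference for Ising models can compress the data when $\gamma\le1$. When $\gamma>1$, it cannot improve on subsampling by more than a fixed power of $d$ in the worst case. Continuous spins have no such threshold.

The hard models are specially constructed and have unbounded degree. Our results do not apply to a known lattice, where small tables of local counts determine the LRM loss, or to methods that make several passes. It would be useful to weaken Assumption 4.1, to determine the exact power of $d$, and to find the corresponding thresholds for Potts models and graphical models of counts.

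# Supplementary Material

## A Proofs of Theoretical Results

We prove the two lemmas first, then the lower bounds, and finally the upper bounds.

### A.1 Lemma 4.5

Fix the seed. It suffices to show that the total variation distance between the laws of the final state under $b=0$ and $b=1$, averaged over $A$, is at most $3/8$.

**1. Reduction to the early observations.** Up to normalization, a marked observation has mass $(1+bv_A)q_*$ on "early" and mass $(f_A-1)q_*$ on "late". Let $\bar v_A=\mathbb E_{q_*}v_A$ and $\phi_A=v_A-\bar v_A$. Taking $g=\bar v$ in (2) and using Jensen's inequality gives $\|\bar v\|\le n^{-8}$.

Replacing $v_A$ by $\phi_A$ changes the law of a marked observation by at most $|\bar v_A|$ in total variation. For the whole sample, the average cost is at most $n^{-7}$. With $U=2V$, we have $|\phi_A|\le U$ and $4U\sqrt K\le1/4$, and (2) holds for $\phi$ and $U$.

After this replacement, the number $n'\le n$ of early observations has the same law for both values of $b$. Given $n'$, the late observations are independent of the early ones, and their law is also free of $b$. The early ones are i.i.d. from $(1+b\phi_A)q_*$. We may therefore fix $n'$ and compare the laws of $h_{n'}$.

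**2. Truncated likelihood ratios.** From now on, $\mathbb P$ and $\mathbb E$ refer to $X_1,\dots,X_{n'}$ i.i.d. from $q_*$. Products, minima and inequalities are pointwise in $A$. The likelihood ratio of the state $h_j$ satisfies $\Lambda_0=1$ and
$$
\Lambda_j=\mathbb E[\Lambda_{j-1}(1+\phi(X_j))\mid h_j].
$$
Define $\Gamma_0=1$ and
$$
\tilde\Gamma_j=\min(\Gamma_j,n^2)\,\mathbf 1\{\|\Gamma_j\|\le2\},\qquad g_j=\tilde\Gamma_{j-1}\phi(X_j),\qquad\Gamma_j=\mathbb E[\tilde\Gamma_{j-1}+g_j\mid h_j].
$$
By induction, $0\le\Gamma_j\le\min(\Lambda_j,2n^2)$. Also $\|g_j\|\le2U$ and $\mathbb Eg_j=0$.

Put $Y_j=\mathbb E[g_1+\dots+g_j\mid h_j]$. Since $X_j$ is independent of the past and $h_j$ is a function of $(h_{j-1},X_j)$, we have $Y_j=\mathbb E[Y_{j-1}+g_j\mid h_j]$. A second induction gives
$$
\Gamma_j\le1+Y_j.\tag{5}
$$

**3. A bound on $Y_j$.** Let $u$ be determined by $X_1,\dots,X_{j-1}$, with $\|u\|\le1$. Then $\|u\tilde\Gamma_{j-1}\|\le n^2$, so (2) and Chebyshev's inequality give
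$$
\mathbb P\big(|\langle u,g_j\rangle|>U/n\ \big|\ X_1,\dots,X_{j-1}\big)\le n^{-10}.\tag{6}
$$
Let $\mathcal U$ be the set of all possible values of $Y_j/\|Y_j\|$, over all times $j$ and all states with $Y_j\ne0$. This is a deterministic set of at most $n^{K+1}$ unit vectors. Let $E$ be the event that

- $|\langle g_i,g_j\rangle|\le2U^2/n$ for all $i<j$, and
- for each $u\in\mathcal U$, at most $K$ indices $i$ have $|\langle u,g_i\rangle|>U/n$.

For the first condition apply (6) to $u=g_i/(2U)$. For the second, take a union bound over $u$ and over sets of $K+1$ indices. This gives
$$
\mathbb P(E^c)\le\tfrac12n^{-8}+n^{K+1}(n\cdot n^{-10})^{K+1}\le n^{-8}.
$$

On $E$, the Gram matrix of the $g_i$ has absolute row sums at most $6U^2$. Hence $\sum_i\langle u,g_i\rangle^2\le6U^2$ for every unit vector $u$. For $u\in\mathcal U$, applying Cauchy–Schwarz to the at most $K$ large terms yields
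$$
\sum_i|\langle u,g_i\rangle|\le U+U\sqrt{6K}\le4U\sqrt K\le\tfrac14 .
$$
Off $E$, the same sum is at most $2n$. Now take $u=Y_j/\|Y_j\|$, which is a function of $h_j$, and condition on $h_j$. We obtain
$$
\|Y_j\|\le\tfrac14+2n\,\mathbb P(E^c\mid h_j).\tag{7}
$$

**4. The mass lost by truncation.** By (5), (7) and Markov's inequality, $\mathbb P(\|\Gamma_j\|>2)\le4n^{-7}$. Using $(a-n^2)_+\le a^2/(4n^2)$ on the complementary event, we get
$$
\mathbb E\langle1,\Gamma_j-\tilde\Gamma_j\rangle\le2n^2\cdot4n^{-7}+n^{-2}\le2n^{-2}.
$$
Summing over $j$ gives $\mathbb E\langle1,\Gamma_{n'}\rangle\ge1-2/n$. The average total variation distance is therefore
$$
\mathbb E\langle1,(1-\Lambda_{n'})_+\rangle\le\mathbb E\langle1,(1-\Gamma_{n'})_+\rangle\le\mathbb E\langle1,(\Gamma_{n'}-1)_+\rangle+\frac2n\le\mathbb E\|Y_{n'}\|+\frac2n\le\frac14+\frac3n .
$$
Adding the cost of Step 1 gives at most $1/4+4/n\le3/8$. ∎

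### A.2 Lemma 4.6

For $|u|\ge1$ we have $|1+u|/2+|1-u|/2=|u|$. Hence $|W_A|\le(\tau\rho)^{-m}$, and the three stated bounds follow.

Equation (3) is immediate for $b=0$. For $b=1$, write $1-tW_A=(1-ty)+t(y-W_A)$ and use $y^2=1$ to get
$$
(1+ty)(1-tW_A)=(1-t^2)\Big(1+\frac{t(y-W_A)}{1-ty}\Big).
$$

To prove (4), note that $\sum_\xi\prod_j(1+\xi_ju_j)/2=1$ for every $u$. Therefore
$$
(y-W_A)e_A=\sum_{\xi\in\{\pm1\}^A}\Big(y-\operatorname{sign}\sum_j\xi_j\Big)\prod_{j\in A}\frac12\Big(1+\frac{\xi_jw_j}{\tau\rho}\Big)(1+\tau yz_j).
$$
Given $y$, the $j$th factor has mean $(1+\xi_jy)/2$, which is zero when $\xi_j=-y$. A term of the sum is nonzero only if at least $k+1$ indices have $\xi_j=-y$.

Suppose $|A\cap A'|\le k$. Then every nonzero term has a mean-zero factor whose index lies outside $A'$. Given $y$, that factor is independent of the other pairs indexed by $A\cup A'$. Hence $\mathbb E_{q_\circ}[v_Av_{A'}]=0$.

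For fixed $A$ and uniform $A'$,
$$
\mathbb P(|A\cap A'|>k)\le\binom m{k+1}(m/p)^{k+1}\le(4m/p)^{m/2}.
$$
It follows that
$$
\mathbb E_{q_\circ}\langle g,v(X)\rangle^2\le V^2\,\mathbb E_{A,A'}\Big[\frac{g(A)^2+g(A')^2}2\,\mathbf 1\{|A\cap A'|>k\}\Big]\le(4m/p)^{m/2}V^2\|g\|^2.\qquad∎
$$

### A.3 Theorem 4.2 and Corollary 4.3

We use two standard consequences of one-way permutations, with security parameter $\lambda$. The first is an injective pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. The second is a *puncturable* pseudorandom function $F$ with $\lambda$-bit outputs (see Sahai and Waters, 2014). This means that, for any input $j$, one can derive a key that evaluates $F$ everywhere except at $j$, and given which $F(j)$ is indistinguishable from uniform.

**1. Parameters.** Since $\Theta_\gamma$ increases with $\gamma$, assume $\gamma\le2$. A tractable procedure stores polynomially many bits, so assume also that $K\le n^{O(1)}$. Let $\beta=(1+\gamma)/2$, and let $\mu>0$ solve $\mu=\tanh(\beta\mu)$.

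Let $s=\lambda^{C_0}$, where the integer $C_0\ge1$ is large enough that $s$ bounds the number of wires in Step 3 for large $\lambda$. It depends only on the cryptographic primitives. Take $\lambda=\lfloor d^{1/(11C_0)}\rfloor$, and let $L$ be the least odd integer with $L\ge s^9$. Then $sL<d$ for large $d$.

Because $n\le d^r$, there is an odd constant $m$ such that, for large $d$,
$$
4(4m/\lambda)^{m/2}\le n^{-16}.\tag{8}
$$

Let $\mathrm{CW}$ be the Curie–Weiss law on $\{\pm1\}^L$. It is proportional to $\exp(\beta L\bar x^2/2)$, where $\bar x$ is the average spin. Its rate function has exactly two minima, at $\pm\mu$, and both are nondegenerate. Stirling's formula therefore gives, for some $c_1>0$,
$$
\mathrm{CW}\big(\,\big||\bar x|-\mu\big|>s^{-3}\big)\le e^{-c_1s^3}.\tag{9}
$$
In particular, $\rho:=\mathbb E_{\rm CW}|\bar x|\ge\mu/2$.

We use the notation of Lemma 4.6 with $p=\lambda$ and $\tau=\tanh((\gamma-1)/(4m))$. Choose $t$ so that $V=1/(32\sqrt K)$. Then $t\ge c_2/\sqrt K$ for a constant $c_2>0$. Inside circuits, real numbers are rounded to $\lambda$ binary places, which changes all probabilities negligibly.

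**2. A verifier with a hidden number of solutions.** There is a map $\zeta$ from strings of $O(m\log\lambda)$ bits to $\{\pm1\}^\lambda$ whose coordinates are parities, and are $2m$-wise independent uniform signs on a uniform input (Alon et al., 1986). Append unused bits so that the number $N$ of inputs satisfies $n^5\le N\le n^{O(1)}$. Label the inputs $1,\dots,N$.

Draw $A$, $b$, a puncturable pseudorandom function $F$, and a pseudorandom function $F'$ with values read in $[0,1)$, all independently. Call an index $i$ *kept* if
$$
F'(i)<\tfrac12\big(1-bt\,W_A(\zeta(i))\big).
$$
The right side lies in $[1/4,3/4]$ and is given by a table of $2^m$ numbers.

For $0\le j\le N$, let $\mathcal C_j$ be the circuit that accepts $(i,\sigma)$ exactly when $\sigma=F(i)$ and either $i$ is kept or $i\le j$. Let $\mathcal C_*$ accept exactly when $\sigma=F(i)$. Pad these circuits, and those in Step 5, to a common size. Let $\tilde{\mathcal C}$ be an obfuscation of $\mathcal C_0$.

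**3. The Ising model.** Write $\tilde{\mathcal C}$, together with a circuit for $\zeta(i)$, using NAND gates. Add unused gates so that there are exactly $s$ wires, inputs included. Denote the wire values by $w\in\{\pm1\}^s$, numbered so that the first $\lambda$ wires carry $\zeta(i)$.

In $0/1$ variables, the polynomial $a_1a_2-2(a_1+a_2)a_3+3a_3$ vanishes if $a_3=a_1a_2$ and is at least $1$ otherwise. Sum one such penalty per gate, with $a_3$ the complement of the gate's output, and add a penalty of $1$ for rejection. Let $H(w)$ be $-2s$ times this sum, written in multilinear form. Then $H$ is quadratic, and its coefficients have total absolute value $O(s^2)$. It equals $0$ on accepting computations and is at most $-2s$ elsewhere on $\{\pm1\}^s$.

Let $y$ be spin $1$. Give each wire $j$ a block $x^j$ of $L$ further spins, with average $\bar x_j$, sign $w_j=\operatorname{sign}\bar x_j$ and first spin $z_j$. All remaining spins are independent and uniform, and we omit them from the notation. Define
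$$
p_\theta(x)\ \propto\ \prod_{j\le s}\mathrm{CW}(x^j)\cdot e^{H(\bar x_1/\mu,\dots,\bar x_s/\mu)}\cdot(1+bty)\,e_A.\tag{10}
$$
This is an Ising model with $\theta_1=\operatorname{artanh}(bt)$. A block spin has width at most $\beta+O(s^2/L)+(\gamma-1)/4$. The spin $y$ has width at most $(\gamma-1)/4+\operatorname{artanh}t<1$. Hence $\theta\in\Theta_\gamma$ for large $d$. The parameters not involving $y$ are efficiently computable from $\tilde{\mathcal C}$.

Let $\omega(x)$ be $\exp\{H(\bar x/\mu)-H(w)\}$, clipped to $[1/2,2]$. If some index is kept, define
$$
\tilde p(x)\ \propto\ \prod_{j\le s}\mathrm{CW}(x^j)\cdot\mathbf 1\{H(w)=0\}\,\omega(x)\cdot(1+bty)\,e_A.\tag{11}
$$
We compare the right sides of (10) and (11), noting that $(1+bty)e_A\in[1/3,2]$. Call a block *typical* if $||\bar x_j|-\mu|\le s^{-3}$. When all blocks are typical, $H(\bar x/\mu)-H(w)=O(1/s)$, so the clipping has no effect. The two right sides can therefore differ in only two cases.

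- Some block is atypical. By (9), these configurations have mass at most $s\,e^{-c_1s^3+O(s^2)}$.
- All blocks are typical and $H(w)\le-2s$. These configurations have mass $O(e^{-2s})$.

Each accepting computation contributes mass $\Omega(2^{-s})$ to (11). Hence
$$
\|p_\theta-\tilde p\|_{\rm TV}=O(e^{-s}).\tag{12}
$$

**4. An efficient experiment.** Repeat the following round.

1. Draw $i$ uniformly, and end the round if $i$ is not kept.
2. Compute the wire values $w$ on the input $(i,F(i))$.
3. Draw the blocks independently from $\mathrm{CW}$, conditioned on having signs $w$. Draw $y$ uniformly.
4. Accept $x$ with probability $\omega(x)(1+bty)e_A/4$.

Accepting computations correspond one-to-one to kept indices, so the accepted configurations are i.i.d. from $\tilde p$. A block is sampled efficiently by first drawing its average.

The experiment stops after $n$ acceptances, and aborts if this takes more than $n^2$ rounds. It marks and orders the observations as in Lemma 4.5. It then runs the procedure, supplying the parameters not involving $y$, and guesses $b=1$ exactly when $\hat\theta_1>t/2$.

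Let $\mathcal E$ be the event that the experiment does not abort and the guess is wrong. The experiment has size polynomial in $\lambda$. Apart from its use of $\tilde{\mathcal C}$, it evaluates $F$ only at kept indices.

**5. Removing the secret from the verifier.** We claim that $\mathbb P(\mathcal E)$ changes negligibly if $\tilde{\mathcal C}$ obfuscates $\mathcal C_j$ rather than $\mathcal C_{j-1}$, with the experiment otherwise unchanged. Fix $A$, $b$ and $F'$. If $j$ is kept, the two circuits are equivalent and the claim follows from obfuscation.

If $j$ is not kept, the rounds never need $F(j)$, so they can be run with the key punctured at $j$. Starting from $\mathcal C_j$, we make four changes.

1. Give the circuit the punctured key, and let it accept $(j,\sigma)$ exactly when $G(\sigma)=g^*$, where $g^*=G(F(j))$ is hard-wired. Since $G$ is injective, the function is unchanged, and obfuscation applies.
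2. Replace $F(j)$ in $g^*$ by a uniform string. This is undetectable by the security of puncturing.
3. Replace $g^*$ by a uniform string of $2\lambda$ bits. This is undetectable by the security of $G$.
4. With probability at least $1-2^{-\lambda}$, the string $g^*$ is now outside the range of $G$. The circuit is then equivalent to $\mathcal C_{j-1}$, and obfuscation lets us switch to it.

This proves the claim. Security against circuits makes the negligible bound uniform in $j$. Since $N$ is polynomial in $\lambda$ and $\mathcal C_N$ is equivalent to $\mathcal C_*$, we may let $\tilde{\mathcal C}$ obfuscate $\mathcal C_*$ at a total cost of $o(1)$.

The function $F'$ now appears only in the first line of each round, so we may replace it by a truly random function. An index is drawn twice with probability at most $n^4/N\le1/n$. At a further cost of $o(1)$, we may therefore decide whether $i$ is kept by a fresh coin in every round. Each round then accepts with probability bounded below, so the experiment aborts with probability $o(1)$.

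**6. Conclusion.** In this last experiment, condition on $F$ and $\tilde{\mathcal C}$, which are now independent of $(A,b)$. This fixes $\omega$ and the parameters supplied to the procedure.

Let $q_\circ$ be the law of $x$ produced by lines 2 and 3 of a round from a uniform index $i$. It satisfies the hypotheses of Lemma 4.6. By (3), the accepted observations are i.i.d. from the PMF proportional to
$$
q_\circ\,\omega\,(1-btW_A)(1+bty)e_A\ \propto\ (f_A+bv_A)\,q_*,\qquad\text{where } q_*:=\frac{\omega\,q_\circ}{\mathbb E_{q_\circ}\omega}\le4q_\circ .
$$
By (4) and (8), condition (2) holds. Lemma 4.5 gives $\mathbb P(\mathcal E)\ge5/16-o(1)$.

By Step 5, the same bound holds in the original experiment. By (12), the guess is then wrong with probability at least $1/4$ when the data come from (10). This is an average over $\theta\in\Theta_\gamma$, so it holds for some $\theta$.

A wrong guess implies $|\hat\theta_1-\theta_1|\ge t/2$. The ordering was chosen without reference to the seed, so
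$$
R(\hat\theta,\theta)\ge\frac{t^2}{16}\ge\frac{c_2^2}{16K}.
$$
This proves Theorem 4.2.

For Corollary 4.3, maintaining the sums and drawing from $\Pi_n$ is a tractable $O(K)$-word procedure. The law of its output does not depend on the order, so the same probability bound applies. ∎

### A.4 Theorem 4.4

Use Lemma 4.6 with $w=z$, $\rho=1$ and $\tau=\tanh(1/(2m))\ge1/(3m)$. Then $V\le4t(9m)^m$. Choose $t$ so that $V=1/(32\sqrt K)$, which gives $t\ge(9m)^{-m}/(128\sqrt K)$. Draw $A$ and $b$, and set $\theta_0=\operatorname{artanh}(bt)$ and $\theta_j=\mathbf 1\{j\in A\}/(2m)$. Then $\|\theta\|_1\le1$.

Write $u=(i,\sigma)$ with $i,\sigma\in\{0,1\}^\ell$, and let $F(z,i)\in\{0,1\}^\ell$ be a uniformly random function. Keep each pair $(z,i)$ independently with probability $(1-btW_A(z))/2$. Put
$$
\nu_*(z,i,\sigma)=\mathbf 1\{\sigma=F(z,i)\},\qquad\nu(z,i,\sigma)=\nu_*(z,i,\sigma)\,\mathbf 1\{(z,i)\text{ is kept}\}.
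$$
By Hoeffding's inequality and $\ell\ge p$, the measure $\nu$ is regular with probability $1-o(1)$.

Generate the data from (1) by rejection. Propose $(y,z,i)$ uniformly, discard it if $(z,i)$ is not kept, and otherwise accept $(y,z,i,F(z,i))$ with probability $(1+bty)e_A/3$. Order the data as in Lemma 4.5, and guess $b=1$ exactly when $\hat\theta_0>t/2$.

The run with access to $\nu$ does not depend on the values of $F$ at pairs that are not kept. It therefore queries a point where $\nu\ne\nu_*$ with probability at most $2^{\ell/2}2^{-\ell}=o(1)$. At this cost, we may answer all queries with $\nu_*$.

With probability $1-o(1)$, at most $n^2$ proposals are needed and no pair is proposed twice. We may thus decide whether a pair is kept by a fresh coin at every proposal.

Now condition on $F$. The procedure becomes a fixed $K$-word procedure. By (3), its data are i.i.d. from the PMF proportional to $(f_A+bv_A)q_*$, where $q_*$ is uniform on the points $(y,z,i,F(z,i))$. Condition (2) follows from (4) and $(p/4m)^m\ge n^{32}$.

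By Lemma 4.5, in the original experiment $\nu$ is regular and the guess is wrong with probability at least $5/16-o(1)\ge1/4$. Some regular $\nu$ and some $\theta$ therefore give $R\ge t^2/16\ge2^{-18}(9m)^{-2m}/K$. ∎

### A.5 Proposition 3.3

**Curvature.** Constants here depend only on $\gamma$. For a parameter vector $u$, put $\psi_i^u(x)=u_i+\sum_{j\ne i}u_{ij}x_j$. In both the binary and continuous models, every spin has conditional variance at least $c$ given the others. Hence $\mathbb E(\psi_i^u)^2\ge cu_{ij}^2$ for each $j\ne i$. Together with $|u_i|\le|\mathbb E\psi_i^u|+\sum_j|u_{ij}|$, this gives
$$
\max_i\mathbb E(\psi_i^u)^2\ge cd^{-3}\|u\|_2^2.\tag{13}
$$

Consider the likelihood loss and the pseudo-likelihood loss for binary spins, and a weighted score matching loss for continuous spins (after Hyvärinen, 2007):
$$
\log Z(\vartheta)-\vartheta^\top T(x),\qquad\sum_i\big(\log\cosh\psi_i^\vartheta-x_i\psi_i^\vartheta\big),\qquad\sum_i\Big(\tfrac12(1-x_i^2)(\psi_i^\vartheta)^2-2x_i\psi_i^\vartheta\Big).
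$$
Each expected loss has zero gradient at $\vartheta=\theta$. For the third, this follows by integrating the derivative of $(1-x_i^2)\exp(x_i\psi_i^\theta)$ over $x_i\in[-1,1]$.

Conditioning on the spins other than $i$ shows that each expected Hessian, in direction $u$, is at least $c\,\mathbb E(\psi_i^u)^2$. Here the expectation is under $p_\vartheta$ for the first loss and under $p_\theta$ for the others. By (13), all three expected losses are $\alpha$-strongly convex on $\Theta_\gamma$, with $\alpha=cd^{-3}$.

We use two facts about an $\alpha$-strongly convex function $\Phi$ on $\Theta_\gamma$.

- The first-order conditions show that a minimizer of another smooth function $\Phi_n$ is within $\alpha^{-1}\sup_{\Theta_\gamma}\|\nabla\Phi_n-\nabla\Phi\|_2$ of the minimizer of $\Phi$.
- After $J$ steps, projected stochastic gradient descent has mean squared error at most $4B/(\alpha^2J)$, where $B$ bounds the second moment of its unbiased gradients (Rakhlin et al., 2012, Lemma 1). Below, $B=O(d^2)$.

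Rounding stored numbers to $O(\log n)$ bits does not affect the resulting orders of magnitude.

**Part 1.** Store $\sum_iT(X_i)$. The gradient of the empirical likelihood loss has mean squared error $O(d^2/n)$, so its minimizer has risk $O(d^8/n)$.

Suppose $\gamma\le1$. The influence of spin $j$ on spin $i$ is at most $\tanh|\vartheta_{ij}|$, and concavity gives
$$
\sum_j\tanh|\vartheta_{ij}|\le d\tanh(1/d)\le1-cd^{-2}.
$$
By path coupling (Bubley and Dyer, 1997), Glauber dynamics samples from any $p_\vartheta$ with $\vartheta\in\Theta_\gamma$ to accuracy $n^{-3}$ in $O(d^3\log n)$ steps. Running $n$ stochastic gradient steps with these samples finds the empirical minimizer to mean squared error $O(d^8/n)$.

**Part 2.** The score matching loss is quadratic in $\vartheta$, with $O(d^3)$ bounded coefficients. Store their sums. Each coordinate of the empirical gradient combines $O(d)$ averages, with weights of bounded total size. Hence $\mathbb E\sup\|\nabla\Phi_n-\nabla\Phi\|_2^2=O(d^3/n)$. The minimizer solves a convex quadratic program and has risk $O(d^9/n)$.

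**Part 3.** Take one stochastic gradient step on the pseudo-likelihood loss per observation, storing only the current iterate.

**Part 4.** If $K<d$, output zero. Otherwise, use the seed to choose $\lfloor K/d\rfloor$ distinct positions in a uniformly random order. Store those observations and apply Part 3 to them. Given the sample, the law of the output is the same for every presentation order. Unconditionally, the stored observations are i.i.d., so the risk is $O(d^9/K)$. ∎
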